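# The Limits of Closeness Testing by Counting Patterns

Claude

*Autonomous unpublished manuscript*

## Abstract

Acharya, Das, Jafarpour, Orlitsky and Pan test whether two length-$n$ i.i.d. sequences share a distribution by counting the patterns with the observed profile. If a symmetric test tailored to the distributions has error $\delta=e^{-L}$, theirs has error at most $\sqrt\delta\exp(7n^{2/3})$. They asked whether a tighter analysis reduces the second factor. We show that for $2n^{3/5}\le L\le n/5$ the worst-case factor is $\exp(\Theta(n^{1/2}L^{1/6}))$, so the exponent $2/3$ cannot be lowered uniformly in $\delta$. For exchangeable sources, every test loses such a factor.

We also determine how many i.i.d. samples the counting statistic needs to match, at constant error, a tailored symmetric test that uses $n_*$ samples. With a fixed threshold the answer is $\Theta(n_*^{5/2})$. With a threshold that may depend on the pooled symbol counts it is $n_*^{10/7}$, up to logarithmic factors. The latter rate is attained in linear time and improves the $\tilde O(n_*^{3/2})$ bound of the authors' subsequent work.

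## 1. Introduction

A competitive closeness test decides whether two sequences have the same source, with no information about the alphabet. It is judged against a test designed for the actual pair of sources. Acharya et al. [1] introduced this problem and gave an efficient test based on a ratio of two pattern counts. We prove lower bounds on what that ratio can achieve, and upper bounds that match them.

### 1.1. Problem definition

Let $\overline X_1,\overline X_2$ be independent length-$n$ sequences drawn i.i.d. from distributions $p,q$ on an arbitrary finite alphabet. A test outputs `same` or `diff`. It is *symmetric* if renaming the symbols never changes its output. As in [1], the pair $(p,q)$ is *$(n,\delta)$-different* if some symmetric test has error probability below $\delta$ on $(p,q)$ and on every identical pair.

A test on length-$n$ sequences *matches* $n_*$ if its error probability is at most $1/10$ on all identical pairs and all $(n_*,1/10)$-different pairs.

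Logarithms are natural, and $c,C$ denote positive absolute constants that may change from line to line. All statements are for sufficiently large $n$ and $n_*$.

### 1.2. Closeness tests based on counting patterns

The *joint pattern* of two sequences is the pair considered up to renaming of symbols. Its *profile* $\varphi$ records, for each $(\mu_1,\mu_2)\neq(0,0)$, how many symbols occur $\mu_1$ times in the first sequence and $\mu_2$ times in the second. Patterns and profiles of one sequence are defined likewise. Let $N(\varphi)$ be the number of patterns with profile $\varphi$, and let

$$T\stackrel{\rm def}{=}\log\frac{N(\varphi(\overline X_1\overline X_2))}{N(\varphi(\overline X_1,\overline X_2))}.$$

A *counting test* outputs `diff` when $T>\tau$. The threshold $\tau$ may depend on the parameters of the problem, on the symbol counts of the concatenation $\overline X_1\overline X_2$, and on independent randomness. We study two choices.

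- The test $\Delta^{N(\varphi)}_{n,\delta}$ of [1] has the *fixed* threshold $\tau=\frac12\log\frac1\delta$. We use this definition for all $\delta\in(0,1)$.
- The *shuffle test* $\Delta^{\rm sh}$ permutes the concatenation uniformly at random, cuts it in half, and recomputes $T$. Its threshold is the largest of ten such independent values.

Both take $O(n)$ arithmetic operations. The following informal example shows where the exponents come from.

**Example 1** Take about $n^{3/5}$ symbols whose expected counts are spread evenly over a range of order $n^{2/5}$. About $n^{1/5}$ symbols share each total count, and each total has about $n^{1/5}$ likely splits between the two sequences. Each symbol then adds an amount of order one to $T$, even when $p=q$. Thus $T$ has mean of order $n^{3/5}$ and fluctuations of order $n^{3/10}$.

Now perturb two frequent symbols just enough to be detected from $n_*$ samples. This raises $T$ by about $n/n_*$. A fixed threshold therefore needs $n/n_*\gtrsim n^{3/5}$, and a calibrated one needs $n/n_*\gtrsim n^{3/10}$. □

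### 1.3. Related work

Theorem 12 of [1] bounds the error of $\Delta^{N(\varphi)}$ by $\sqrt\delta\exp(7n^{2/3})$, using the number of joint profiles. It follows that $O(n_*^3)$ samples match $n_*$. Reducing the subexponential factor is posed as a problem in Section 5 of that paper. Acharya et al. [2] later gave a different test that uses $\tilde O(n_*^{3/2})$ samples, and proved that every test needs $\Omega(n_*^{7/6})$. These are the best published bounds we know.

For property estimation by profile maximum likelihood, the analogous factor $\exp(3\sqrt n)$ did turn out to be loose. Han and Shiragur [8] lowered its exponent to $1/3+\epsilon$, at a small cost in the power of $\delta$. Han [6] showed that $1/3$ is optimal.

The quantity $e^{-T}$ is a conditional probability. Hence $\Delta^{\rm sh}$ is a version, for profiles, of the exact test of Fisher, Freeman and Halton [5], with the Monte Carlo calibration of Dwass [4]. Kim, Balakrishnan and Wasserman [9] study the minimax power of permutation tests. Spreading probabilities apart so that counts help identify symbols is an idea from the lower bounds in [2, 10]. Lemma 11 compares a randomly permuted product measure with an i.i.d. one, a problem studied in general by Han and Niles-Weed [7].

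### 1.4. Results

Write $L=\log(1/\delta)$. Theorem 7 shows that for $2n^{3/5}\le L\le n/5$, the worst-case error of $\Delta^{N(\varphi)}_{n,\delta}$ is

$$\sqrt\delta\,\exp\big(\Theta(n^{1/2}L^{1/6})\big).$$

At $L=n/5$ the factor is $\exp(\Theta(n^{2/3}))$. For $L\le cn^{3/5}$ the worst-case error tends to one. Corollary 8 shows that if the sources are only assumed exchangeable, then in the same range the minimax error over *all* tests is $\delta\exp(\Theta(n^{1/2}L^{1/6}))$.

Theorems 15 and 16 give the number of samples needed to match $n_*$.

| Threshold for $T$ | Necessary | Sufficient |
|---|---|---|
| Fixed | $c\,n_*^{5/2}$ | $C\,n_*^{5/2}$ |
| Depending on the pooled counts | $c\,n_*^{10/7}$ | $n_*^{10/7}\log^C n_*$ |

Since $10/7<3/2$, the original statistic improves on the bound of [2] once its threshold is calibrated. The main step is Lemma 11. It shows that, up to logarithms, the increase in the mean of $T$ dominates the divergence available to any symmetric test.

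## 2. Error analysis of the test $\Delta^{N(\varphi)}$

Let $X_a,Y_a$ be the counts of symbol $a$ in the two sequences. Let $S_a=X_a+Y_a$ be its *total*, and let $S=(S_a)$. For $s\ge1$, *class* $s$ consists of the $m_s$ symbols with total $s$. Sums and products over $s$ run over nonempty classes. Since $\sum_s sm_s=2n$, there are at most $2\sqrt n$ of these.

For $0\le j\le s$, *cell* $(s,j)$ contains the $F_{s,j}$ symbols of class $s$ with $X_a=j$. There are at most $4n$ cells, and the array $F$ is the joint profile.

Let $b_s$ be the $\mathrm{Bin}(s,1/2)$ mass function. Put $u_{s,j}=m_sb_s(j)$ and $\beta=b_{2n}(n)\ge1/(2\sqrt n)$. With $y=j-s/2$, the standard binomial estimates give

$$\frac{e^{-4y^2/s}}{\sqrt{2s}}\le b_s(j)\le\min\Big\{\frac1{\sqrt s},\ e^{-2y^2/s},\ \frac{Ce^{-y^2/s}}{\sqrt s}\Big\}.\tag{1}$$

Given $S$, let $Q_S$ be the law under which the $X_a$ are independent $\mathrm{Bin}(S_a,1/2)$. Then

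$$Q_S(F)=\prod_s m_s!\prod_j\frac{b_s(j)^{F_{s,j}}}{F_{s,j}!}.$$

Write $W=-\log Q_S(F)=\sum_sW_s$, where $W_s\ge0$ is the contribution of class $s$.

**Observation 1** *We have $T=W+\log\beta$. If the concatenation is exchangeable, in particular if $p=q$, then given $S$ each feasible profile $F$ has probability $e^{-T(F)}$.*

**Proof** By [1, Lemma 16], the two pattern counts are

$$\frac{(2n)!}{\prod_s (s!)^{m_s}m_s!}\qquad\text{and}\qquad\frac{(n!)^2}{\prod_{s,j}(j!(s-j)!)^{F_{s,j}}F_{s,j}!}.$$

Their ratio is $\beta/Q_S(F)$. Given $S$, an exchangeable concatenation is uniform over its rearrangements. The counts $X_a$ therefore follow $Q_S$ conditioned on $\sum_aX_a=n$, an event of probability $\beta$. □

In the *free model* for $(p,q)$, each of $2n$ draws chooses its source by a fair coin, so the two lengths are random. Let $P_S$ be the law under which the $X_a$ are independent $\mathrm{Bin}(S_a,\theta_a)$, where $\theta_a=p(a)/(p(a)+q(a))$. The following is immediate, and contains [1, Lemma 10].

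**Observation 2** *In the free model, $S$ is multinomial with parameters $2n$ and $(p+q)/2$, and given $S$ the counts follow $P_S$. Conditioning on equal lengths gives the original model. Hence every event is at most $2\sqrt n$ times as likely in the original model as in the free model.* □

In both models the joint pattern is uniform given $F$. So a symmetric test has the same error probabilities as a test that outputs `diff` with some probability $\psi(F)$.

We next bound the effective number of cells in a class.

**Lemma 3** *For $0<\alpha\le1$,*

$$\sum_j\min(1,u_{s,j})^\alpha\le C\big(\sqrt{s/\alpha}+(sm_s)^{1/3}\big).$$

**Proof** Let $y_0=\big(s\log_+(Cm_s/\sqrt s)\big)^{1/2}$. By (1), $u_{s,j}\le e^{-(|y|-y_0)^2/s}$ whenever $|y|\ge y_0$. The sum is therefore at most $2y_0+C\sqrt{s/\alpha}$. Since $\log_+z\le z^{2/3}$, we have $y_0\le C(sm_s)^{1/3}$. □

**Lemma 4** *If the concatenation is exchangeable and $n^{3/5}\le x\le n$, then*

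$$\Pr(T>x)\le\exp\big(-x+Cn^{1/2}x^{1/6}\big).$$

**Proof** Condition on $S$. Put $K=n^{1/2}x^{1/6}$, $\alpha=K/x\le1$, and $R=n/K$. By Observation 1,

$$\Pr(T>x\mid S)\le e^{-(1-\alpha)x}\sum_Fe^{-\alpha T(F)}=e^{-x+K}\sum_Fe^{-\alpha T(F)}.$$

The factor of $Q_S(F)$ for class $s$ equals $\prod_j\mathrm{Poi}(F_{s,j};u_{s,j})/\mathrm{Poi}(m_s;m_s)$. Also, $\mathrm{Poi}(i;u)\le\min(1,u)^i$ and $\mathrm{Poi}(m;m)\ge1/(e\sqrt m)$. Hence

$$e^{-T(F)}\le e^{C\sqrt n\log n}\prod_{s,j}\min(1,u_{s,j})^{F_{s,j}}.$$

Raise this to the power $\alpha$ and multiply by $1=e^{2n/R}\prod_{s,j}e^{-sF_{s,j}/R}$. Then sum over all arrays of nonnegative integers. For $a\in[0,1]$ we have $-\log(1-az)\le-a\log(1-z)$. So, with $g(t)=-\log(1-e^{-t})$,

$$\log\sum_Fe^{-\alpha T(F)}\le CK+\sum_sg(s/R)\sum_j\min(1,u_{s,j})^\alpha.$$

The bound $g(t)\sqrt t\le Ce^{-t/2}$ gives $\sum_sg(s/R)\sqrt s\le CR^{3/2}$. The function $g^{3/2}$ is decreasing and integrable, so $\sum_sg(s/R)^{3/2}\le CR$. By Lemma 3 and Hölder's inequality, the double sum is at most

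$$C\big(R^{3/2}\alpha^{-1/2}+n^{1/3}R^{2/3}\big).$$

Finally, $R^{3/2}\alpha^{-1/2}=K$ and $n^{1/3}R^{2/3}\le n^{3/5}\le K$. □

The lower bounds use the following distribution $r_k$, where $n^{0.55}\le k\le n^{0.7}$. It has two *heavy* symbols of probability $1/4$ each. It also has $k$ *light* symbols $a=1,\dots,k$, with probabilities

$$r_k(a)=\frac{k+a}{k(3k+1)}.$$

Let $M=n/k$. Call $S$ *regular* if the heavy totals lie in $[n/3,2n/3]$, the light totals lie in $[M/2,2M]$, and every light class has at most $3k/M$ symbols.

**Observation 5** *Under $(r_k,r_k)$, the vector $S$ is regular with probability $1-o(1)$.*

**Proof** Replace the totals by independent Poisson variables with means $2nr_k(a)$. Conditioning on their sum recovers $S$ and multiplies failure probabilities by $O(\sqrt n)$.

The light means lie in $[2M/3,4M/3]$ and are spaced at least $M/(2k)$ apart. The function $\lambda\mapsto\mathrm{Poi}(s;\lambda)$ is unimodal with integral one. So the expected number of light symbols with total $s$ is at most $1+2k/M$. Both $M$ and $k/M$ are at least $n^{0.1}$, and Chernoff bounds with a union bound complete the proof. □

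**Lemma 6** *(a) There is a distribution $r$ such that $T>cn^{3/5}$ with probability $1-o(1)$ under $(r,r)$.*

*(b) For every $n^{3/5}\le x\le n/5$ there is a distribution $r$ such that, under $(r,r)$,*

$$\Pr(T>x)\ge\exp\big(-x+cn^{1/2}x^{1/6}\big).$$

**Proof** Let $\gamma>0$ be a small constant. In both parts we take $r=r_k$ and condition on a regular $S$.

(a) Let $k=\lfloor\gamma n^{3/5}\rfloor$ and

$$\rho=\frac{3k}{M}\sqrt{\frac2M}\le3\sqrt2\,\gamma^{5/2}.\tag{2}$$

By (1) and $m_s!\le m_s^{m_s}$, every profile has $Q_S(F)\le\rho^k$. If $\rho\le1/e$, then $T\ge k-\log(2\sqrt n)$.

(b) Let $k=\lfloor\gamma n^{1/2}x^{1/6}\rfloor\le\gamma x$ and $h=\lceil3k/M\rceil\le4k/M$. We construct at least $3^k$ profiles for which $T$ barely exceeds $x$.

In each light class, place the symbols in distinct cells among the $3h$ cells nearest $s/2$. These cells have $|y|\le2h$, and they exist because $2h\le M/4$ for small $\gamma$. The number of resulting light profiles is $\prod_s\binom{3h}{m_s}\ge3^k$.

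Fix one of them. There are at most $2M$ light classes, so $\prod_sm_s!\ge k!/(2M)^k\ge(k/(2eM))^k$. By (1), the light classes contribute to $W$ at most

$$k\log\frac{4eM^{3/2}}k+\frac{32h^2k}M\le\gamma x\log(C\gamma^{-5/2})+512\gamma^6x.$$

Their total imbalance satisfies $\big|\sum_{a\text{ light}}(X_a-S_a/2)\big|\le2hk\le8\gamma^3\sqrt{nx}$. Split the first heavy symbol as evenly as possible, and split the second so that $\sum_aX_a=n$. This is feasible for small $\gamma$. By (1), the heavy symbols add at most $C\log n+C\gamma^6x$ to $W$. Hence $T\le W\le x$ if $\gamma$ is small enough.

Now repeatedly increase $X_a$ by one for the first heavy symbol and decrease it by one for the second. The heavy part of $Q_S(F)$ is a product of two binomial probabilities and a factor $1$ or $2$. So each step changes $T$ by at most $\log(2n^2)$. When one of the counts reaches its extreme value,

$$T\ge(n/3-1)\log2-\log(2\sqrt n)>x.$$

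Some step therefore has $x<T\le x+\log(2n^2)$.

Different light profiles give different joint profiles. By Observation 1, $\Pr(T>x\mid S)\ge3^ke^{-x}/(2n^2)$. □

**Theorem 7** *Let $\delta=e^{-L}$. Let $E(n,\delta)$ be the supremum of the error probability of $\Delta^{N(\varphi)}_{n,\delta}$ over identical and $(n,\delta)$-different pairs. If $L\le cn^{3/5}$, then $E(n,\delta)=1-o(1)$. If $2n^{3/5}\le L\le n/5$, then*

$$\sqrt\delta\exp\big(cn^{1/2}L^{1/6}\big)\le E(n,\delta)\le\sqrt\delta\exp\big(Cn^{1/2}L^{1/6}\big).$$

**Proof** Lemma 6 gives both lower bounds, and Lemma 4 gives the upper bound for identical pairs.

Let $(p,q)$ be $(n,\delta)$-different with tailored test $\psi$, and let $r=(p+q)/2$. If a profile $F$ has class sizes $m=(m_s)$, Observations 2 and 1 give

$$\Pr\nolimits_{p,q}(F)\le\Pr\nolimits_{p,q}(m)\le2\sqrt n\Pr\nolimits_{r,r}(m)=2\sqrt n\,e^{T(F)}\Pr\nolimits_{r,r}(F).$$

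Consequently,

$$\Pr\nolimits_{p,q}(T\le L/2)\le\mathbb E_{p,q}(1-\psi)+2\sqrt n\,e^{L/2}\,\mathbb E_{r,r}\psi\le\delta+2\sqrt{n\delta}.\qquad\square$$

The same lemmas determine the minimax error for a wider class of sources. In the *exchangeable model*, the law of the pair is only required to be invariant under permutations within each sequence. It is *same* if it is invariant under all permutations of the $2n$ positions. It is $(n,\delta)$-*different* if a symmetric test has error below $\delta$ on it and on every same law.

**Corollary 8** *In the exchangeable model, for $2n^{3/5}\le L\le n/5$, the smallest worst-case error of any test is $\delta\exp(\Theta(n^{1/2}L^{1/6}))$.*

**Proof** For the upper bound, use the threshold $L-\log2$. Lemma 4 handles the same laws. If $T(F)\le L-\log2$, then $F$ has probability at least $2\delta$ under a same law, namely a uniform rearrangement of a fixed concatenation. Every tailored test thus has $\psi(F)<1/2$. So under a different law, these profiles have total probability at most $2\delta$.

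For the lower bound, take any counts $(X_a,Y_a)$ with $T>L$, and arrange each sequence uniformly at random. This law is $(n,\delta)$-different, as shown by the test that outputs `diff` only on its profile. A test with worst-case error at most $1/2$ must output `diff` with probability at least $1/2$ under each such law. These laws are the conditional laws of an i.i.d. pair $(r,r)$ given its counts. So the worst-case error is at least $\frac12\Pr_{r,r}(T>L)$, and Lemma 6(b) applies. □

## 3. Error analysis of the test $\Delta^{\rm sh}$

Fix $S$ and the parameters $\theta_a$, and let $\Lambda=\log n$. We compare the mean of $W$ under $P_S$ and $Q_S$ one class at a time.

Consider class $s$, with $m=m_s$ symbols, and drop the index $s$ from its cells. Let $b=b_s$, and let $b^i$ be the $\mathrm{Bin}(s,\theta_i)$ mass function of the $i$th symbol. The expected occupancies of cell $j$ under $Q_S$ and $P_S$ are $u_j=mb(j)$ and $v_j=\sum_ib^i(j)$. Put

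$$\kappa_j=\log\Big(1+\frac1{u_j}\Big),\qquad w_j=\frac1{1+u_j},\qquad V_j=\sum_i\Big(b^i(j)-\frac{v_j}m\Big)^2\le v_j.$$

Let $\Gamma_s=\mathbb E_{P_S}W_s-\mathbb E_{Q_S}W_s$, and define

$$A_s=\sum_j(v_j-u_j)\kappa_j,\qquad B_s=\sum_{j:\,\max(u_j,v_j)\ge2}\frac{(v_j-u_j)^2}{u_j+v_j},\qquad D_s=\sum_j\frac{V_j}{1+v_j}.$$

Here $A_s$ measures movement toward sparse cells and $B_s$ measures changes in crowded cells. The term $D_s$ accounts for the loss of variance when the $\theta_i$ differ.

For $X\sim\mathrm{Bin}(s,\theta)$, the variable $|X-s/2|$ is stochastically increasing in $|\theta-1/2|$. Indeed, its density with respect to the case $\theta=1/2$ is proportional to $\cosh(\lambda y)$, where $\lambda=\log\frac\theta{1-\theta}$. This family has monotone likelihood ratios in $|y|$. Since $\kappa_j$ increases with $|y|$, it follows that $A_s\ge0$.

**Lemma 9** $\ \Gamma_s\ge A_s/2+B_s/8-2D_s$.

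**Proof** Up to a constant, $W_s=\sum_j(\log F_j!-F_j\log u_j)$. Let $f(v)=\mathbb E\log Z!$ for $Z\sim\mathrm{Bin}(m,v/m)$. We first show that

$$\mathbb E_{P_S}\log F_j!\ge f(v_j)-\frac{2V_j}{1+v_j}.\tag{3}$$

Let $\epsilon_i=b^i(j)-v_j/m$. For $t\in[0,1]$, let $Z_t$ be a sum of independent Bernoulli variables with means $v_j/m+t\epsilon_i$. Let $Z_t^{i,i'}$ be the same sum without terms $i$ and $i'$. Differentiating and using $\sum_i\epsilon_i=0$ gives

$$\frac{d}{dt}\mathbb E\log Z_t!=-\frac t{2m}\sum_{i\ne i'}(\epsilon_i-\epsilon_{i'})^2\;\mathbb E\log\Big(1+\frac1{1+Z_t^{i,i'}}\Big).$$

A Bernoulli sum $Z$ with mean $\mu$ satisfies $\mathbb E\frac1{1+Z}=\int_0^1\mathbb Ez^Z\,dz\le\min(1,1/\mu)$. Here $\mu\ge v_j-2$, so each expectation on the right is at most $4/(1+v_j)$. Also, $\sum_{i\ne i'}(\epsilon_i-\epsilon_{i'})^2=2mV_j$. Integrating over $t$ proves (3).

It follows that

$$\Gamma_s+2D_s\ge\sum_j\big[f(v_j)-f(u_j)-f'(u_j)(v_j-u_j)\big]+\sum_j(v_j-u_j)\big(f'(u_j)-\log u_j\big).\tag{4}$$

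If $m=1$, then $f=0$ and $B_s=0$. If $m\ge2$, then with $Z'\sim\mathrm{Bin}(m-2,v/m)$,

$$f''(v)=\frac{m-1}m\,\mathbb E\log\Big(1+\frac1{1+Z'}\Big)\ge\frac1{2(2+v)}.$$

In either case the first sum in (4) is at least $B_s/8$.

For the second sum, let $Z\sim\mathrm{Bin}(m-1,u/m)$. We use size-biasing, the inequality $z\log(1+1/z)\le1-\frac1{2(1+z)}$, and Jensen's inequality. They give

$$uf''(u)=\mathbb E\,Z\log(1+1/Z)\le1-\frac1{2(1+u)},$$

where the integrand is zero at $Z=0$. Thus $f'(u)-\log u-\frac12\log(1+1/u)$ is nonincreasing in $u$. At $u=u_j$ it is therefore nondecreasing in $|y|$. By stochastic monotonicity, its sum against $v_j-u_j$ is nonnegative. So the second sum in (4) is at least $A_s/2$. □

Write $d(v\|u)=v\log(v/u)-v+u$, and let $G_s=\sum_i\sum_jw_j\,d(b^i(j)\|b(j))$.

**Lemma 10** *If $s\ge\Lambda^6$, then $G_s\le C\Lambda A_s$ and $D_s\le C(A_s+B_s)/\Lambda$.*

**Proof** See Appendix A. □

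Let $\mathrm{KL}_s$ be the Kullback–Leibler divergence of the law of $(F_{s,j})_j$ under $P_S$ from its law under $Q_S$. Classes are independent, so the divergence for the whole profile is $\mathrm{KL}=\sum_s\mathrm{KL}_s$. Put

$$J=\sum_s(A_s+B_s),\qquad\Gamma=\mathbb E_{P_S}W-\mathbb E_{Q_S}W+\Lambda^{14}.$$

**Lemma 11** $\ J\le16\Gamma$ *and* $\mathrm{KL}\le C\Lambda\Gamma$.

**Proof** First let $s\ge\Lambda^6$. Lemmas 9 and 10 give $\Gamma_s\ge(A_s+B_s)/16$.

List the symbols of the class in uniformly random order. Their counts, in that order, determine $(F_j)_j$. Apply the chain rule to this list, and at each step condition also on which symbols have already been listed. By data processing and convexity,

$$\mathrm{KL}_s\le\sum_j\sum_{\ell=1}^m\mathbb E\,d(\xi_{\ell,j}\|b(j)),$$

where $\xi_{\ell,j}$ is the average of $b^i(j)$ over a uniformly random set of $\ell$ symbols.

If $u_j<2$, convexity bounds the inner sum by $\sum_id(b^i(j)\|b(j))$. Since $w_j>1/3$, these cells contribute at most $3G_s$.

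Now let $u_j\ge2$. The variable $\xi_{\ell,j}$ has mean $v_j/m$ and variance at most $V_j/(m\ell)$. For any nonnegative $\xi$,

$$\mathbb E\,d(\xi\|z)=d(\mathbb E\xi\|z)+\mathbb E\,d(\xi\|\mathbb E\xi)\le d(\mathbb E\xi\|z)+\frac{\mathrm{Var}\,\xi}{\mathbb E\xi}.$$

So the inner sum is at most $d(v_j\|u_j)+C\Lambda V_j/v_j$, with $0/0=0$.

The first of these terms is at most $C\Lambda(v_j-u_j)^2/(u_j+v_j)$. To see this, use $d(v\|u)\le(v-u)^2/u$ when $v\le2u$, and $d(v\|u)\le v\Lambda$ otherwise. For the second term, $V_j/v_j\le2V_j/(1+v_j)$ if $v_j\ge1$. If $v_j<1$, then $V_j/v_j\le1\le3(v_j-u_j)^2/(u_j+v_j)$. By Lemma 10,

$$\mathrm{KL}_s\le3G_s+C\Lambda(B_s+D_s)\le C\Lambda(A_s+B_s)\le C\Lambda\Gamma_s.$$

Next let $s<\Lambda^6$, and put $\Gamma_s'=\Gamma_s+(s+1)\log(2n+1)$. Since $D_s\le s+1$, Lemma 9 gives $\Gamma_s'\ge(A_s+B_s)/8$. The quantity $\mathbb E_{Q_S}W_s$ is the entropy of a variable with at most $(2n+1)^{s+1}$ values. Hence $\mathrm{KL}_s\le\mathbb E_{P_S}W_s\le\Gamma_s'$.

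The added terms total at most $\Lambda^{14}$. Summing over $s$ proves both claims. □

**Lemma 12** *There is an absolute constant $C_0$ such that, for every $S$ and $(\theta_a)$, with $P_S$-probability at least $1-n^{-2}$,*

$$|W-\mathbb E_{P_S}W|\le\Lambda^{C_0}\sqrt{n^{3/5}+J}.$$

*In particular, this holds for $Q_S$ with $J=0$.*

**Proof** See Appendix B. □

**Theorem 13** *The test $\Delta^{\rm sh}$ has error probability at most $1/11$ on every identical pair. For a sufficiently large constant $C_1$, its error probability is at most $1/n$ on every $(\lfloor n/2\rfloor,e^{-L})$-different pair with $L\ge n^{3/10}\log^{C_1}n$.*

**Proof** If $p=q$, the observed value of $T$ and the ten shuffled values are exchangeable. This proves the first claim.

For the second, we may assume $L=n^{3/10}\Lambda^{C_1}$. Let $r=(p+q)/2$. In the free model both lengths are at least $n/2$, except with probability $2e^{-n/4}$. Applying the tailored test to prefixes gives a test $\psi(F)$ whose errors in the free models for $(p,q)$ and $(r,r)$ sum to at most $3e^{-L}$.

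These two models give $S$ the same law. By Markov's inequality, outside a set of $S$ of probability at most $3e^{-L/2}$,

$$\mathbb E_{P_S}(1-\psi)+\mathbb E_{Q_S}\psi\le e^{-L/2}.$$

By the Bretagnolle–Huber inequality, the left side is at least $\frac12e^{-\mathrm{KL}}$. Lemma 11 then gives $\Gamma\ge cL/\Lambda$.

Take $C_1$ large. For such $S$, Lemmas 11 and 12 show that with $P_S$-probability at least $1-n^{-2}$,

$$W-\mathbb E_{Q_S}W\ \ge\ \Gamma-\Lambda^{14}-\Lambda^{C_0}\sqrt{n^{3/5}+16\Gamma}\ >\ \Lambda^{C_0}n^{3/10}.$$

By Observation 2, in the original model $W$ exceeds $\mathbb E_{Q_S}W+\Lambda^{C_0}n^{3/10}$ except with probability $O(n^{-3/2})$.

Given $S$, each shuffle follows $Q_S$ conditioned on an event of probability $\beta$. By Lemma 12, its value of $W$ exceeds that level with probability at most $2n^{-3/2}$. A union bound completes the proof. □

## 4. Sample complexity of counting tests

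Let $\eta=5/\sqrt{n_*}$, and let $r$ have two designated symbols of probability at least $1/4$. The *perturbation* of $r$ is the pair $(p,q)$ in which $p$ moves mass $\eta$ from the second symbol to the first, and $q$ moves it the other way.

**Observation 14** *Every perturbation is $(n_*,1/10)$-different. Every $(n_*,1/10)$-different pair is $(n,\exp(-\lfloor n/n_*\rfloor/4))$-different for $n\ge n_*$.*

**Proof** On $n_*$ samples, output `diff` when $\max_a|X_a-Y_a|>5\sqrt{n_*}$. An identical pair has $\sum_a\mathbb E(X_a-Y_a)^2\le2n_*$, so its error is at most $2/25$. Under the perturbation, $X_a-Y_a$ has mean $10\sqrt{n_*}$ and variance at most $n_*/2$ for the first symbol. So its error is at most $1/50$.

For the second claim, take a majority vote over disjoint blocks, as in [1], and apply Hoeffding's inequality. □

Under $(r,r)$ or its perturbation, each designated symbol has $\mathbb E(X_a-Y_a)^2\le C(n+n^2/n_*)$. Its total is at least $n/3$ with probability $1-o(1)$. By (1) and Markov's inequality, with probability at least $0.99$,

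$$-\sum_{a\text{ designated}}\log b_{S_a}(X_a)\le H\stackrel{\rm def}{=}C\Big(\log n+\frac n{n_*}\Big).\tag{5}$$

In the lower bounds we may assume that $n$ is large. For bounded $n$, the sample laws under $(r,r)$ and its perturbation approach each other in total variation as $n_*\to\infty$.

**Theorem 15** *If $n\ge Cn_*^{5/2}$, then $\Delta^{N(\varphi)}_{n,\delta}$ matches $n_*$ for a suitable $\delta$. If $n\le cn_*^{5/2}$, no counting test with a fixed threshold matches $n_*$.*

**Proof** Take $\delta=\exp(-C'n^{3/5})$, with $C'$ large enough that Theorem 7 gives $E(n,\delta)\le1/10$. If $n\ge Cn_*^{5/2}$, Observation 14 shows that every $(n_*,1/10)$-different pair is $(n,\delta)$-different.

Conversely, Lemma 6(a) forces the fixed threshold of a matching test to be at least $c'n^{3/5}$. Consider the perturbation of the uniform distribution on two symbols. By (5), $T\le H$ with probability at least $0.99$. If $n\le cn_*^{5/2}$, then $n/n_*\le c^{2/5}n^{3/5}$. For small $c$ this gives $H<c'n^{3/5}$, and the test errs on this pair. □

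**Theorem 16** *If $n\ge n_*^{10/7}\log^Cn_*$, then $\Delta^{\rm sh}$ matches $n_*$. If $n\le cn_*^{10/7}$, no counting test matches $n_*$.*

**Proof** The first hypothesis gives $\frac14\lfloor n/(2n_*)\rfloor\ge n^{3/10}\log^{C_1}n$ when $C$ is large. The first claim follows from Observation 14 and Theorem 13.

For the second, let $r=r_k$ with $k=\lfloor\gamma n^{3/5}\rfloor$. Let $(p,q)$ be its perturbation on the heavy symbols. We couple the experiments $(p,q)$ and $(r,r)$ so that any given counting test usually makes the same decision in both.

The light counts have the same law in the two experiments, so we take them equal. They leave $n_1$ and $n_2$ positions for the heavy symbols, where $n_i=n/2+O(\sqrt n)$ in probability. Given the light counts, the first heavy total under $(p,q)$ is a sum of independent Bernoulli variables. Its mean and variance are

$$\frac{n_1+n_2}2+2\eta(n_1-n_2)\qquad\text{and}\qquad\Big(\frac14-4\eta^2\Big)(n_1+n_2).$$

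Under $(r,r)$ the same holds with $\eta=0$.

The local limit theorem for Bernoulli sums [11] states that the mass function of such a sum, with standard deviation $\sigma\to\infty$, is uniformly within $o(1/\sigma)$ of the corresponding normal density. Since $\eta\to0$, the two conditional laws are $o(1)$ apart in total variation, with probability $1-o(1)$. So we can also make $S$ equal and regular in the two experiments, with probability $1-o(1)$. Sharing the test's randomness then makes $\tau$ equal.

Let $W_{\rm light}$ be the common contribution of the light classes to $W$. By (5), the heavy contribution lies in $[0,H]$ in both experiments, with probability at least $0.98$. In that case the decisions can differ only if

$$|W_{\rm light}+\log\beta-\tau|\le H.\tag{6}$$

We bound the probability of (6) under $(r,r)$, given $\tau$ and a regular $S$. Let $s'\ge2n/3$ be the sum of the heavy totals. The density of the light counts with respect to $Q_S$ is

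$$\beta^{-1}\,b_{s'}\Big(n-\sum_{a\text{ light}}X_a\Big)\le3.$$

It therefore suffices to work under $Q_S$. Up to a constant, $W_{\rm light}=W'+W''$, where

$$W'=-\sum_{a\text{ light}}\log b_{S_a}(X_a),\qquad W''=\sum_{\text{light cells}}\log F_{s,j}!.$$

For $X\sim b_s$, consider $-\log b_s(X)-\frac12\log(\pi s/2)$. As $s\to\infty$, it converges in law to half the square of a standard normal variable. By (1), its absolute value is at most $C(1+(X-s/2)^2/s)$, so its moments converge too. The $k$ independent terms of $W'$ thus have variances bounded below and bounded third absolute central moments. By the Berry–Esseen theorem, $W'$ lies in any given interval of length $\ell$ with probability at most $C(\ell+1)/\sqrt k$.

Let $K_a$ be the number of other symbols in the cell of $a$. Removing $a$ changes $W''$ by $\log(1+K_a)$. By (1) and (2), $\mathbb EK_a\le\rho$. The Efron–Stein inequality and $\log^2(1+z)\le z$ give $\mathrm{Var}\,W''\le\rho k$. So $W''$ is within $\rho^{1/3}\sqrt k$ of its mean, except with probability $\rho^{1/3}$.

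Hence (6) has conditional probability at most $C(\rho^{1/3}+H/\sqrt k)$. If $n\le cn_*^{10/7}$, then $n/n_*\le c^{7/10}n^{3/10}$. Choosing first $\gamma$ and then $c$ small makes this probability less than $1/10$.

The two decisions then agree with probability more than $1/2$. So the errors on $(p,q)$ and $(r,r)$ sum to more than $1/2$, and the test does not match $n_*$. □

## 5. Related and open problems

For i.i.d. sources, our lower bounds concern the statistic $T$. They do not exclude other statistics that come closer to the $\Omega(n_*^{7/6})$ bound of [2]. We have also not analyzed the other test in [1], which uses exact pattern maximum likelihoods in place of pattern counts.

The two bounds in Theorem 16 differ by logarithmic factors, which come from Lemmas 10–12. We do not know whether $O(n_*^{10/7})$ samples suffice for $\Delta^{\rm sh}$. It would also be of interest to know whether the transition in Theorem 7 occurs at a sharp constant multiple of $n^{3/5}$.

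## Appendix A. A weighted divergence inequality for binomials

We prove Lemma 10. Let $b^\theta$ be the $\mathrm{Bin}(s,\theta)$ mass function, and let $\mathbb E_\theta$ denote expectation over $j\sim b^\theta$.

**The bound on $G_s$.** It suffices to show that for every $\theta\ge1/2$,

$$G(\theta)\stackrel{\rm def}{=}\sum_jw_j\,d(b^\theta(j)\|b(j))\le C\Lambda A(\theta),\qquad A(\theta)\stackrel{\rm def}{=}\mathbb E_\theta\kappa_j-\mathbb E_{1/2}\kappa_j.$$

The case $\theta<1/2$ follows by symmetry. By (1),

$$2y^2/s-\log m\le\kappa_j\le\log(2/b(j)).\tag{7}$$

If $\theta\ge3/4$, then $A(\theta)\ge s/8-\log m-\log(2s+2)\ge s/10$, while $G(\theta)\le s\log2$. This settles that case.

For $1/2\le\theta\le3/4$ we compare derivatives, since both functions vanish at $1/2$. Let $\lambda=\log\frac\theta{1-\theta}\le C(\theta-\frac12)$. Then

$$\log\frac{b^\theta(j)}{b(j)}=\lambda y+\frac s2\log(4\theta(1-\theta)).$$

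The last term is nonpositive, and $\mathbb E_\theta w_j$ is nondecreasing in $\theta$ by stochastic monotonicity. Therefore

$$G'(\theta)=\sum_jw_j\log\frac{b^\theta(j)}{b(j)}\;\partial_\theta b^\theta(j)\le\lambda\,\partial_\theta\mathbb E_\theta[yw_j].$$

Let $Z\sim\mathrm{Bin}(s-1,\theta)$ and $z=Z-(s-1)/2$. For every sequence $(h_j)$ we have $\partial_\theta\mathbb E_\theta h_j=s\,\mathbb E(h_{Z+1}-h_Z)$. Put $\omega=\min(w_Z,w_{Z+1})$, which is a nondecreasing function of $|z|$.

The increment of $yw_j$ is even in $z$. For $z\ge0$, using $u_Z/u_{Z+1}=(Z+1)/(s-Z)$, it equals

$$w_Z+\Big(z+\frac12\Big)(w_{Z+1}-w_Z)=\omega\Big(1+\frac{z(2z+1)(1-w_{Z+1})}{s-Z}\Big).$$

If $z^2\le2s\Lambda$, then $s-Z\ge s/4$ and this is at most $C\Lambda\omega$. Otherwise (1) gives $1-w_{Z+1}\le u_{Z+1}\le2n^{-3}$, and it is at most $2\omega$. Hence

$$G'(\theta)\le C\Lambda s(\theta-\tfrac12)\,\mathbb E\omega.$$

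The increment of $\kappa_j$ is odd in $z$. For $z\ge0$,

$$\kappa_{Z+1}-\kappa_Z=\int_{u_{Z+1}}^{u_Z}\frac{du}{u(1+u)}\ge\omega\Big(1-\frac{u_{Z+1}}{u_Z}\Big)\ge\frac{2z\omega}s.$$

Given $|z|$, the sign of $z$ has mean $\tanh(\lambda|z|)$. Nondecreasing functions of $|z|$ are nonnegatively correlated, so

$$A'(\theta)\ge2\,\mathbb E\big[\omega|z|\tanh(\lambda|z|)\big]\ge2\,\mathbb E\omega\,\mathbb Ez=2(s-1)(\theta-\tfrac12)\,\mathbb E\omega.$$

Thus $G'\le C\Lambda A'$, as required.

**The bound on $D_s$.** We first show that for all $\theta$ and $j$,

$$(b^\theta(j)-b(j))^2\le2s^{-1/2}\,d(b^\theta(j)\|b(j)).\tag{8}$$

If $b^\theta(j)\le s^{-1/2}$, this follows from (1) and $d(v\|u)\ge(v-u)^2/(2\max(u,v))$. By Stirling's formula, this case covers every $j\in[s/4,3s/4]$. In the remaining case, $b^\theta(j)>s^{-1/2}$ and $b(j)\le e^{-s/8}$. Then

$$d(b^\theta(j)\|b(j))\ge b^\theta(j)\big(s/8-\tfrac12\log s-1\big)\ge\sqrt s\,b^\theta(j),$$

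which also gives (8).

A cell with $u_j\ge\Lambda$ and $v_j\le u_j/2$ contributes at most $1$ to $D_s$ and at least $\Lambda/6$ to $B_s$. Every other cell has $1/(1+v_j)\le(1+\Lambda)w_j$. Also, $V_j\le\sum_i(b^i(j)-b(j))^2$. By (8),

$$D_s\le\frac{6B_s}\Lambda+\frac{2(1+\Lambda)}{\sqrt s}\,G_s\le\frac C\Lambda(A_s+B_s).\qquad\square$$

## Appendix B. Concentration of the statistic

We prove Lemma 12. Here $\lesssim$ hides a fixed power of $\Lambda$, and probabilities refer to $P_S$. Sums without an index run over all cells. We use the inequality

$$|\log(x/x')|\le C\Lambda\,\frac{|x-x'|}{x+x'}\qquad(1\le x,x'\le2n+1).\tag{9}$$

First, $\sum\min(1,u)\le Cn^{3/5}$. For the classes $s\le n^{2/5}$ this follows from Lemma 3 and Hölder's inequality. The other classes contain at most $2n^{3/5}$ symbols in total.

Next, $u\kappa\le3\Lambda\min(1,u)+1/n$ and $\min(1,v)\le2(u+v)\kappa$. Together with $\sum v\kappa=\sum u\kappa+\sum_sA_s$, these give

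$$\sum v\kappa+\sum\min(1,v)\lesssim n^{3/5}+J.\tag{10}$$

Up to a constant,

$$W=\sum_{s,j}g_{s,j}(F_{s,j})+\sum_{a:\,S_a\ge1}\kappa_{S_a,X_a},\qquad g_{s,j}(x)=\log x!-x\log(1+u_{s,j}).$$

In the first sum, clip each $F_{s,j}$ to the nonnegative integers within $C\Lambda\sqrt{1+v_{s,j}}$ of $v_{s,j}$. In the second, clip each $X_a$ to the integers of $[0,S_a]$ within $3\sqrt{S_a\Lambda}$ of its mean. By the Bernstein and Hoeffding inequalities, each clipping changes its variable with probability at most $n^{-10}$. There are at most $6n$ terms, each of size $O(n\Lambda)$, so clipping changes the mean by $o(1)$. It remains to treat the two clipped sums.

**The sum over cells.** Fix a cell. Let $B$ be its contribution to $B_s$, which is zero if $\max(u,v)<2$. On the clipping interval,

$$|g(x+1)-g(x)|\le\Big|\log\frac{1+x}{1+v}\Big|+\Big|\log\frac{1+v}{1+u}\Big|\lesssim\sqrt{\frac{1+B}{1+v}}.$$

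The first term is bounded using the width of the interval, and the second using (9). So $g$ has total variation $\lesssim\sqrt{1+B}$ on the interval.

Write the clipped function as a difference of two nondecreasing functions, each with range $\lesssim\sqrt{1+B}$. Since $\Pr(F_{s,j}\ne0)\le\min(1,v)$, each has variance $\lesssim\min(1,v)+B$. By (10), these variances sum to $\lesssim n^{3/5}+J$.

The occupancy numbers of independently placed balls are negatively associated, even when the balls have different distributions [3]. So the moment generating function of a sum of nondecreasing functions of the individual $F_{s,j}$ is at most the product of the individual ones. Bernstein's inequality therefore applies to both monotone sums. Their deviations are $\lesssim\sqrt{n^{3/5}+J}$, except with probability $n^{-3}$.

**The sum over symbols.** These terms are independent. Fix a symbol with total $s$, and let $\kappa_*$ be the minimum of $\kappa_j$ on its clipping interval. By (7), $|y|\lesssim\sqrt{s(1+\kappa_*)}$ at the minimizer, and hence throughout the interval. By (9),

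$$|\kappa_{j+1}-\kappa_j|\le\Big|\log\frac{j+1}{s-j}\Big|\lesssim\frac{|y|+1}s.$$

So the clipped term $\tilde\kappa$ has range $\lesssim\sqrt{1+\kappa_*}\le\sqrt{1+\mathbb E\tilde\kappa}$.

If $\kappa_*\ge1$, bound its variance by the squared range. If $\kappa_*<1$, bound it by the range times the mean, which is valid because $\tilde\kappa\ge0$. In both cases $\mathrm{Var}\,\tilde\kappa\lesssim\mathbb E\tilde\kappa$.

The means sum to $\sum v\kappa+o(1)$. By (10), the total variance and every squared range are $\lesssim n^{3/5}+J$. Bernstein's inequality again gives a deviation $\lesssim\sqrt{n^{3/5}+J}$, except with probability $n^{-3}$. Adding the failure probabilities proves the lemma. □
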